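# FairPair: Superlinear Convergence to Parity with Two Networks from a Stable Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagrangian methods for fair learning adjust multipliers and retrain until the model meets its parity constraints. Their guarantees usually concern a mixture of many models, while practitioners want to deploy one. We determine how many training runs are needed when only a few models may be kept.

We fix $m\ge2$ parity constraints that satisfy a Slater condition. The learner is a black box that approximately minimizes the Lagrangian. Its disparities are observed exactly and are Lipschitz in the multipliers. No convexity or differentiability is assumed.

In the worst case, one network with disparity $\varepsilon$ costs $\Theta(\varepsilon^{-(m-1)})$ runs. We show that a fair coin between two networks reaches the same disparity and accuracy with
$$(2+o(1))\,\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}$$
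expected runs, as $\varepsilon\to0$ with all other parameters fixed. The leading constant depends on none of these parameters. For $m\ge3$, and outside a restricted range of the Lipschitz and Slater constants, we prove that it is optimal even among methods that keep $m-1$ networks. The same expression is the query complexity of finding a fixed point of a randomly shifted Lipschitz map in any fixed dimension $m\geq 2$.

## 1. Introduction

Classifiers that inform decisions about people are often required to have equal error rates across protected groups. Lagrange multipliers are a convenient way to impose this requirement, because they leave the architecture and the training code almost untouched. One trains, measures the disparities, changes the multipliers and trains again.

FairALM, by Lokhande, Akash, Ravi and Singh [15], pursues two goals within this scheme. It seeks a rate faster than the usual $1/\sqrt T$, and it seeks to end with one deep network in place of a large mixture. This paper asks how far the two goals can be met together.

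**What goes wrong for deep networks?** The analysis in [15] gives an $O(\log^2T/T)$ saddle-point gap for averaged iterates, using an exact minimizer. That gap concerns a proximal Lagrangian with dual step $1/T$, and it does not by itself bound the disparity.

The deep version of FairALM uses a surrogate loss and returns its last iterate. As its authors observe, the resulting game is not zero-sum. Once training is inexact, the map from multipliers to disparities need not be a gradient, or even monotone. What often survives is *stability*: a small change in the multipliers causes a small change in the disparities. We take this property as our starting point.

**Some general strategies.** Earlier work falls into three categories.

The *first* uses mixtures. The reduction of Agarwal et al. [1] takes $O(\varepsilon^{-2})$ runs and mixes their outputs, and Kearns et al. [14] extend it to rich families of groups. Cotter et al. [7] allow approximate learners and shrink the mixture to $m+1$ models. With an exact learner, cutting planes give logarithmic dependence on $1/\varepsilon$, again with $m+1$ models [11]. None of these results needs stability. Examples in which two unfair classifiers form a fair mixture appear in [10].

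The *second* category obtains a single model from extra structure, such as a nearly convex model class or a differentiable dual function [4, 17].

The *third* is fixed-point computation, which applies to any stable learner. Its worst-case cost is $\Theta(\varepsilon^{-(m-1)})$ [12, 5, 6]. In the work closest to ours, Attias et al. [2] show that $2^{O(m)}\log(1/\varepsilon)$ evaluations suffice when the map is randomly perturbed. Perturbing a parity constraint, however, changes what it requires.

**Scope of this paper and contributions.** With two networks, the perturbation can be cancelled. We aim one network at a random disparity $y$ and the other at $-y$. Combined with a search like that of [2], this idea already gives a logarithmic bound. Our main **contribution** is the optimal rate, which is faster than logarithmic. Write
$$\ell(\varepsilon)=\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)} .$$
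For stable, approximately optimal learners under a Slater condition (Section 2), the worst-case expected number of runs is as follows.

| Networks kept | Training runs as $\varepsilon\to0$ |
|---|---|
| $k=1$ | $\Theta(\varepsilon^{-(m-1)})$ |
| $2\le k\le m-1$ | $(2+o(1))\,\ell(\varepsilon)$ |
| $k=m$ | between $(1-o(1))\,\ell(\varepsilon)$ and $(2+o(1))\,\ell(\varepsilon)$ |
| $k\ge m+1$ | $O(1)$ |

The lower bounds assume $\gamma\le1/4$ and $L\ge m^2/\alpha$, where $\gamma$ is the Slater margin, $L$ the Lipschitz constant and $\alpha$ the learner's suboptimality. The first and last rows follow from known results and standard arguments. The two middle rows are new.

In terms of a budget of $T$ runs, one network attains disparity of order $T^{-1/(m-1)}$, which rules out a $1/T$ rate when $m\ge3$. Two networks attain $T^{-(1/2-o(1))T}$.

These are asymptotic results about optimization. The lower-order terms are very large and grow at least exponentially with $m$, so we make no claim about practical running time. The lower bounds concern methods that use the learner as a black box through its multipliers.

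## 2. A Primer on Stable Learners

**Basic notations.** We write $\|\cdot\|$ for the sup norm and its induced matrix norm, and $|\cdot|$ for the Euclidean norm. The closed cube with center $x$ and radius $r$ is $B(x,r)$. The letter $C$ denotes constants that depend only on $m$.

A classifier $h\in\mathcal H$, which we also call a network, has error $e_h\in[0,1]$ and disparity vector $d_h\in[-1,1]^m$, with $m\ge2$. For equality of opportunity among groups $0,\dots,m$, the $j$-th coordinate of $d_h$ is the false negative rate of group $j$ minus that of group $0$. Demographic parity and equalized odds have the same form.

For a finite mixture $q$, the quantities $e_q$ and $d_q$ are the corresponding averages. Our benchmark is the best fair mixture of any size,
$$\mathrm{OPT}=\inf\{e_q: d_q=0\}.$$

### 2.1 Assumptions

Fix $\gamma,\alpha\in(0,1]$ and $L>0$. Let $\Lambda=B(0,4/\gamma)$, and let $\Pi$ be the projection onto $\Lambda$. A *training run* takes $\lambda\in\Lambda$ and returns a network $h_\lambda$ together with its exact error $e(\lambda)$ and disparity $d(\lambda)$.

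**(a) Slater condition.** Every vector in $B(0,\gamma)$ is the disparity of some mixture.

**(b) Approximate optimality.** For all $\lambda\in\Lambda$ and $h\in\mathcal H$,
$$e(\lambda)+\langle\lambda,d(\lambda)\rangle\le e_h+\langle\lambda,d_h\rangle+\alpha .$$

**(c) Stability.** For all $\lambda,\lambda'\in\Lambda$, we have $\|d(\lambda)-d(\lambda')\|\le L\|\lambda-\lambda'\|$.

The constant $\alpha$ does not shrink with $\varepsilon$. Assumption (c) holds for some $L$ if we fix the random seed, take a fixed number of gradient steps on a smooth surrogate Lagrangian, and randomize predictions through a sigmoid. In that case $d$ is a smooth map on a compact set.

### 2.2 The cost of a method

Fix an accuracy slack $\xi\in(0,1]$. A *$k$-network method* knows the parameters above and chooses training runs adaptively, possibly at random. It must return a mixture $q$ of at most $k$ of the networks it trained, with
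$$\|d_q\|\le\varepsilon\qquad\text{and}\qquad e_q\le\mathrm{OPT}+\alpha+\xi .$$
Let $Q_k(\varepsilon)$ be the least expected number of runs that such a method can guarantee on all instances satisfying (a)–(c).

## 3. How many networks does fairness need?

### 3.1 From multipliers to disparities

Our first lemma turns fair learning into the problem of inverting the map $d$. All proofs are in the Appendix.

**Lemma 1.** *Under (a)–(c), every $y$ with $\|y\|<\gamma/2$ equals $d(\lambda)$ for some $\lambda\in\Lambda$. Moreover, for every $\lambda\in\Lambda$,*
$$e(\lambda)\le\mathrm{OPT}+\alpha+(4m/\gamma)\,\|d(\lambda)\| .$$

### 3.2 One network, or $m+1$

Taking $y=0$ shows that a single exactly fair and accurate network exists. Finding it is as hard as finding a Brouwer fixed point.

**Proposition 2.** *We have $Q_{m+1}(\varepsilon)=O(1)$ and $Q_1(\varepsilon)=O(\varepsilon^{-(m-1)})$. If $\gamma\le1/4$ and $L\ge m^2/\alpha$, then $Q_1(\varepsilon)=\Omega(\varepsilon^{-(m-1)})$.*

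## 4. Fast Inversion at a Random Target

A Lipschitz map can be badly behaved at every scale around a particular point. Around a typical point, its squared relative deviations from affine maps have a bounded sum over all scales [8]. Among $n$ scales, most therefore have deviation not much above $n^{-1/2}$. At such a scale, a Newton step gains about $\frac12\log_2n$ bits.

Algorithm 1 uses Newton steps where they work and grid search where they do not. We call $\|F(x)-y\|$ the *residual* of $x$.

> **Algorithm 1: Invert$(F,y,n)$**
>
> *Parameters:* an integer $J$, and powers of two $K$ and $\theta$, with $\theta\asymp(\ln n)^5/\sqrt n$.
>
> 1. Set $r=1/(8K)$. Search an $r$-dense grid of $B(0,1)$ for a point $x$ with residual at most $r$.
> 2. While $r>\exp(-n)$, run the following *epoch* with $s=4Kr$.
>    - Draw $u$ uniformly from $B(x,s/4)$. Let $\hat A$ be the forward-difference matrix of $F$ at $u$ with step $s/4$.
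>    - Set $z_0=x$. For $0\le j<J$, draw $w_j$ uniformly from $B(z_j,s\theta^j/4)$ and set $z_{j+1}=w_j-\hat A^{-1}(F(w_j)-y)$.
>    - If $z_J$ has residual at most $r\theta^J$ and $\|z_J-x\|\le s$, set $x\leftarrow z_J$ and $r\leftarrow r\theta^J$.
>    - Otherwise, or if $\hat A$ is singular, the epoch is *slow*. Repeat $J\log_2(1/\theta)$ times: search an $(r/2)$-dense grid of $B(x,Kr)$ for a point with residual at most $r/2$, move $x$ there, and halve $r$.
> 3. Return $x$. Report failure if a search finds nothing or the evaluation budget runs out.

**Theorem 3.** *Fix $m$ and $\delta,\eta>0$. There are $J,K,n_0$ such that the following holds for all $n\ge n_0$ and every $1$-Lipschitz $F:\mathbb R^m\to\mathbb R^m$. With a budget of $(2+\eta)\,n/\ln n$ evaluations, Invert either fails or returns $x\in B(0,2)$ with $\|F(x)-y\|\le\exp(-n)$. Furthermore,*
$$\int_{F(B(0,1))}\Pr[\text{Invert fails on }y]\,dy\le\delta .$$

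Together with the lower bound of Section 5.2, this has a consequence outside fairness.

**Corollary 4.** *Fix $m\ge2$, $L>0$ and $\delta\in(0,1)$. Let $G:B(0,1)\to B(0,\frac12)$ be $L$-Lipschitz, and let $y$ be uniform on $B(0,\frac12)$. In the worst case over $G$, finding $x$ with $\|G(x)+y-x\|\le\varepsilon$ with probability $1-\delta$ takes $(2+o(1))\,\ell(\varepsilon)$ evaluations.*

For random shifts in fixed dimension, this improves the $\log(1/\varepsilon)$ dependence of [2] to the optimal one. The result of [2] covers more general perturbations and bounds the expected cost at every $\varepsilon$.

## 5. Our Algorithm: FairPair

Let $F(x)=d(\Pi(x/L))$. This map is $1$-Lipschitz, and one evaluation of it is one training run. Inverting $F$ at both $y$ and $-y$ would cost about $4\ell(\varepsilon)$ runs.

To halve this cost, we *sample* the first network and solve only for the second. The sampled disparity need not be uniformly distributed, so it may be a bad target. We therefore work in stages and resample within a stage after each failure.

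**Cells.** A *cell* is a half-open dyadic cube $c$ of side $s_c\le1$ that meets $B(0,3)$. Let $3c$ be the closed concentric cube of side $3s_c$. Let $a_c$ be the affine map that agrees with $F$ at the center $x_c$ and at the points $x_c+s_c\mathbf e_i$. Its linear part $A_c$ satisfies $\|A_c\|\le m$ and $|\det A_c|\le m^m$.

Given a small $\sigma>0$, call $c$ *flat* if $\|F-a_c\|\le\sigma^2s_c$ on a fixed $\sigma^2s_c/(m+1)$-dense grid of $3c$. This implies
$$\|F-a_c\|\le2\sigma^2s_c\quad\text{on }3c. \tag{1}$$
A flat cell is *regular* if $|\det A_c|\ge\sigma$, and *degenerate* otherwise. The cost of classifying a cell depends only on $m$ and $\sigma$.

**State.** FairPair keeps a cube $Y$ of targets, two cubes $U,U'$ of a common radius $S$, and a convex body $E\subseteq U$, with
$$F(E)\supseteq Y,\qquad F(U')\supseteq-Y. \tag{2}$$
Within a stage, lengths in both the domain and the range are measured in units of $S$. The origin of the domain is the center of $U$ for the first network and the center of $U'$ for the second.

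> **Algorithm 2: FairPair**
>
> *Parameters:* a number of stages $R$ and thresholds $\sigma_0,\dots,\sigma_{R-1}$. Put $\rho=\gamma\xi/(12m)$, $S_0=4L/\gamma$, $n=\ln(S_0/\varepsilon)$, $N=\lceil n/(R\ln2)\rceil$ and $W=\lceil\sqrt n\rceil$.
>
> 1. Set $Y=B(0,\rho)$ and $E=U=U'=B(0,S_0)$.
> 2. For $j=0,\dots,R-1$, put $\sigma=\sigma_j$ and repeat the following *trial* until it succeeds.
>    - Draw $s$ uniformly from $\{2^{-N-1},\dots,2^{-N-W}\}$ and $x$ uniformly from $E$. Let $c\ni x$ be the cell of side $s$, and put $y=a_c(x)$.
>    - If $c$ is regular and $y\in Y$, continue with probability $|\det A_c|/m^m$. In all other cases, end the trial.
>    - Call Invert on $U'$ with target $-y$ and accuracy $\sigma^22^{-N-W}$. The trial succeeds if the call returns a point $x'$ whose cell $c'$ of side $s$ is regular.
>    - On success, set $Y=B(y,\sigma^{3/2}s)$, $E=a_c^{-1}\big(B(y,(\sigma^{3/2}+2\sigma^2)s)\big)$, $U=3c$ and $U'=3c'$.
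> 3. Return the equal mixture of the networks trained at the last $x$ and $x'$.

### 5.1 Convergence Analysis

**Theorem 5.** *Assume (a)–(c), and fix $m,L,\gamma,\xi$ and $\eta>0$. With suitable parameters and for all sufficiently small $\varepsilon$, FairPair makes at most $(2+\eta)\,\ell(\varepsilon)$ training runs in expectation. Its output has disparity at most $\varepsilon$. Each of its two networks has error at most $\mathrm{OPT}+\alpha+\xi$ and disparity at most $\xi$. In particular,*
$$Q_2(\varepsilon)\le(2+o(1))\,\ell(\varepsilon).$$

The proof tracks the ratio $\mathrm{vol}(E)/\mathrm{vol}(Y)$. Failed calls to Invert are paid for by an expected decrease in this ratio, so their expected number is bounded independently of $R$. Each call costs only a $1/R$ share of the total.

### 5.2 Can more networks, or another method, be faster?

For $m\geq 3$, the leading term cannot be improved with up to $m-1$ networks.

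**Theorem 6.** *Let $\gamma\le1/4$ and $L\ge m^2/\alpha$. As $\varepsilon\to0$,*
$$Q_k(\varepsilon)\ge(2-o(1))\,\ell(\varepsilon)\quad\text{for }k\le m-1,\qquad Q_m(\varepsilon)\ge(1-o(1))\,\ell(\varepsilon).$$

The hard learner has random bends of slope $n^{-1/2}$ at each of about $n=\ln(1/\varepsilon)$ scales. Each bend is orthogonal to the current slope, as in the Koch curve and in Nash's corrugations [16]. Squared slopes then add, and the learner stays Lipschitz. We prove that every new value is partly unpredictable, a form of local nondeterminism [3].

## 6. Conclusion

For a stable black-box learner under a Slater condition, a second network lowers the worst-case cost of parity from $\Theta(\varepsilon^{-(m-1)})$ runs to at most $(2+o(1))\ell(\varepsilon)$. In the parameter range of Theorem 6, further networks do not change the order of growth until there are $m+1$ of them. We have not determined the leading constant for exactly $m$ networks, which lies between $1$ and $2$. It also remains open to reach this rate with moderate lower-order terms.

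## 7. Appendix

### 7.1 Proofs for Section 3

**Proof of Lemma 1.** Assumption (b) extends to mixtures by averaging. Comparison with fair mixtures gives
$$e(\lambda)+\langle\lambda,d(\lambda)\rangle\le\mathrm{OPT}+\alpha. \tag{3}$$
This proves the second claim, since $\|\lambda\|_1\le4m/\gamma$.

Comparison with a mixture of disparity $-\gamma\,\mathrm{sign}(\lambda)$ gives $\langle\lambda,d(\lambda)\rangle\le2-\gamma\|\lambda\|_1$. Hence
$$\langle\lambda,d(\lambda)\rangle\le-\tfrac\gamma2\|\lambda\|_1\quad\text{on }\partial\Lambda. \tag{4}$$

Any continuous $G$ with $\langle\lambda,G(\lambda)\rangle<0$ on $\partial\Lambda$ has a zero. Indeed, Brouwer's theorem gives a point $\lambda=\Pi(\lambda+G(\lambda))$. It satisfies $\langle\lambda,G(\lambda)\rangle\ge0$, so it is interior and $G(\lambda)=0$. Apply this to $G=d-y$. ∎

**The instance for the lower bounds.** Let $\gamma\le1/4$. Take equally likely groups $0,\dots,m$ and an independent uniform binary label. The features are the group and a score. The score is uniform on $[0,1]$ for negatives and on $[\frac12,\frac32]$ for positives.

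For $u\in B(0,\gamma)$ and $u_0=0$, let $h_u$ threshold the score at $\frac34+u_j$ in group $j$. Its false negative rate in that group is $\frac14+u_j$, and its false positive rate is $\frac14-u_j$. So $h_u$ has error $\frac14$ and equal-opportunity disparity $u$.

Assumption (a) holds for this class. Every map $d:\Lambda\to B(0,\gamma)$ defines a learner, and a run reveals only $d(\lambda)$. Assumption (b) becomes
$$\langle\lambda,d(\lambda)\rangle+\gamma\|\lambda\|_1\le\alpha. \tag{5}$$
We put $b=\alpha/(2m)$ and write $\mathrm{clip}$ for the projection onto $B(0,1)$.

**Proof of Proposition 2.**

**1. The bound for $m+1$ networks.** Triangulate $\Lambda$ with simplices of diameter $t<\min\{\gamma/(2L),\xi/m\}$, and train at every vertex. By (4), the piecewise linear interpolant of $d$ has a zero $\lambda=\sum_vq_vv$, where $v$ ranges over the vertices of one simplex. The mixture $q$ is exactly fair. By (3),
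$$e_q\le\mathrm{OPT}+\alpha-\sum_vq_v\langle v-\lambda,d(v)\rangle\le\mathrm{OPT}+\alpha+mt .$$

**2. The upper bound for one network.** For fixed $m\ge2$, an $\varepsilon$-fixed point of a Lipschitz self-map of a cube can be found with $O(\varepsilon^{-(m-1)})$ evaluations [5]. We use this to find $\lambda$ within $\varepsilon$ of $\lambda'=\Pi(\lambda+d(\lambda))$.

The projection inequality $\langle\lambda+d(\lambda)-\lambda',\lambda'\rangle\ge0$ gives $\langle d(\lambda'),\lambda'\rangle\ge-(1+L)\varepsilon\|\lambda'\|_1$. For small $\varepsilon$, (4) then forces $\lambda'$ to be interior. Thus $\|d(\lambda)\|\le\varepsilon$, and Lemma 1 bounds the error.

**3. The lower bound for one network.** Call $f:\{1,\dots,N\}^m\to\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_m\}$ a *Brouwer function* if $v+f(v)$ always lies in the grid, and $\|f(v)-f(v')\|\le1$ whenever $\|v-v'\|\le1$. For fixed $m$, a randomized algorithm needs $\Omega(N^{m-1})$ expected queries in the worst case to find a zero of such a function [6, Theorem 2.2].

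Take $N=\lfloor\gamma/(m\varepsilon)\rfloor$, and let $\bar f$ be the multilinear interpolant of $f$. It is $m$-Lipschitz. For $\lambda\in\Lambda$, put $z=\frac{N+1}2\mathbf 1+\frac{N-1}{2b}\lambda$, and let $\bar z$ be the projection of $z$ onto $[1,N]^m$. Define
$$d(\lambda)=-\gamma\,\mathrm{clip}\Big(\frac{z-\bar z-\bar f(\bar z)}{N-1}\Big).$$
Its Lipschitz constant is at most $\gamma(m+1)/(2b)\le m^2/\alpha$.

Because $v+f(v)$ lies in the grid, $z_i-\bar z_i$ and $-\bar f_i(\bar z)$ never have opposite signs. So $d_i(\lambda)=-\gamma\,\mathrm{sign}(\lambda_i)$ whenever $|\lambda_i|\ge3b$. The left side of (5) is therefore at most $6m\gamma b\le\alpha$.

A run can be simulated by querying the $2^m$ vertices of a unit grid cube containing $\bar z$. If none of them is a zero, their values are signed basis vectors with no opposite pair. Then $\|\bar f(\bar z)\|_1=1$, and $\|d(\lambda)\|\ge\gamma/(m(N-1))>\varepsilon$. A one-network method must therefore find a zero of $f$. ∎

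### 7.2 Flatness of Lipschitz maps

The two lemmas in this section are versions of classical estimates of Dorronsoro [8] and Jones [13]. We prove the forms that we need.

Let $F$ be $1$-Lipschitz. Let $A(x,s)$ be the matrix $A$ that minimizes the mean of $|F(x+h)-F(x)-Ah|^2$ over $h\in B(0,s)$. Write the minimum as $s^2\beta(x,s)^2$, and call $F(x+h)-F(x)-A(x,s)h$ the *remainder*.

**Lemma 7.**

1. *$\int_{B(0,4)}\sum_{j\ge-1}\beta(x,2^{-j})^2\,dx\le C$.*
2. *$\|A(x,s)-A(x,s/2)\|\le C\beta(x,s)$.*
3. *If $x$ lies in a cell $c$ and $t=\beta(x,2s_c)^{2/(m+2)}$, then $\|F-a_c\|\le Cts_c$ on $3c$, and $\|A_c-A(x,2s_c)\|\le Ct$.*

*Proof.* (1) Multiply $F-F(0)$ by a fixed smooth cutoff that equals $1$ on $B(0,6)$. The result $G$ has $\int|\nabla G|^2\le C$. As a competitor for $A(x,s)$, use the convolution of $\nabla G$ with a Gaussian of width $s$.

For fixed $h\in B(0,s)$, the competitor's error is obtained from $G$ by the Fourier multiplier
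$$\exp(i\langle h,\omega\rangle)-1-i\langle h,\omega\rangle\exp(-s^2|\omega|^2/2).$$
Its modulus is at most $C\min\{s^2|\omega|^2,1\}$. Summing over dyadic $s$ gives
$$\sum_ss^{-2}\min\{s^4|\omega|^4,1\}\le C|\omega|^2 .$$
Plancherel's theorem now proves the claim.

(2) On $B(0,s/2)$, both remainders have root mean square at most $Cs\beta(x,s)$. Their difference is the linear map given by the difference of the two matrices.

(3) Least squares is an orthogonal projection, so $\|A(x,s)\|\le C$. The remainder is thus $C$-Lipschitz, and it vanishes at $0$. If its maximum norm on $B(0,s)$ is $us$, then its norm is at least $us/2$ on a fraction $(u/C)^m$ of that cube. Hence $u^{m+2}\le C\beta(x,s)^2$.

Take $s=2s_c$, so that $3c\subseteq B(x,s)$. Then $F$ is within $Cts_c$ of an affine map on $3c$. Both claims follow because $a_c$ interpolates $F$ at $x_c$ and the points $x_c+s_c\mathbf e_i$. ∎

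Let $H(c)$ be the set of points within $\sigma^2s_c$ of $F(c)$. We always have $\mathrm{vol}\,H(c)\le C\,\mathrm{vol}(c)$. For a flat cell, (1) places $H(c)$ within $3\sigma^2s_c$ of the parallelepiped $a_c(c)$, so
$$\mathrm{vol}\big(H(c)\setminus a_c(c)\big)\le C\sigma^2\,\mathrm{vol}(c). \tag{6}$$

**Lemma 8.** *Let $\sigma\le1/9$ be sufficiently small in terms of $m$.*

1. *The volumes of all non-flat cells, over all scales, sum to at most a constant $C_\sigma$ that depends only on $m$ and $\sigma$.*
2. *The union of $H(c)$ over all degenerate cells has volume at most $C\sigma$.*
3. *If $c$ is regular and $y$ is within $2\sigma^{3/2}s_c$ of $a_c(c)$, then $a_c^{-1}(B(y,2\sigma^2s_c))$ lies in $3c$ and contains a solution of $F(x)=y$.*

*Proof.* (1) By Lemma 7(3), on a non-flat cell $c$ the function $\beta(\cdot,2s_c)$ is bounded below in terms of $m$ and $\sigma$. Apply Lemma 7(1).

(2) If $c'\subseteq c$, then $H(c')\subseteq H(c)$. So it suffices to consider maximal degenerate cells, which are disjoint. By (6), each has $\mathrm{vol}\,H(c)\le C\sigma\,\mathrm{vol}(c)$.

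(3) Cramer's rule gives $\|A_c^{-1}\|\le C/\sigma$. The set in question therefore lies within $C\sigma^{1/2}s_c\le s_c$ of $c$. By (1), the map
$$x\mapsto a_c^{-1}\big(y-F(x)+a_c(x)\big)$$
sends this compact convex set into itself. A fixed point solves $F(x)=y$. ∎

### 7.3 Proof of Theorem 3

The proof has four steps:

1. We discard a set of targets of small volume.
2. For the remaining targets, we show that a small residual implies a nearby solution.
3. We show that Newton steps succeed in most epochs.
4. We count evaluations.

Constants in $O(\cdot)$ may depend on $m,\delta,\eta$, but not on $F$, $y$ or $n$.

**1. Good targets.** Let $Z(y)=F^{-1}(y)\cap B(0,3)$. Call $y$ *good* if the following three conditions hold.

- It lies in $H(c)$ for no degenerate cell $c$.
- It lies in $H(c)$ for fewer than $M$ non-flat cells $c$.
- It satisfies $\sum_{x^*\in Z(y)}\sum_{j\ge0}\beta(x^*,2^{-j})^2\le M$.

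By Lemma 8(1), the count in the second condition has integral at most $C\cdot C_\sigma$ over $y$. For the third condition we use the area formula [9]: for measurable $g\ge0$,
$$\int\sum_{x^*\in Z(y)}g(x^*)\,dy=\int_{B(0,3)}g\,|\det\nabla F| .$$
By Lemma 7(1), the double sum therefore has integral at most $C$.

Choose $\sigma$ small using Lemma 8(2), and then an integer $M$ large using Markov's inequality. The targets that are not good then have volume at most $\delta/2$. Fix a good $y\in F(B(0,1))$, and take $K\ge2^{M+1}/\sigma^2$.

**2. An error bound.** We claim that if $x\in B(0,2)$ has residual at most $r$, where $0<r\le1/K$, then $Z(y)$ meets $B(x,Kr)$.

Consider the $M$ smallest cells $c\ni x$ with $\sigma^2s_c\ge r$. Their sides are at most $Kr/2$, and each has $y\in H(c)$. Since $y$ is good, one of them is regular. For this cell, (1) puts $y$ within $3\sigma^2s_c$ of $a_c(c)$. Lemma 8(3) gives a solution in $3c\subseteq B(x,Kr)$, which proves the claim.

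An epoch moves $x$ by at most $s$, and the values of $s$ sum to at most $1$. So $x$ stays in $B(0,2)$, and every grid search succeeds. Each search costs $O(1)$ evaluations.

**3. Newton steps.** Put $\tau=(\ln n)^2/\sqrt n$. Call an epoch *calm* if $\beta(x^*,t)\le\tau$ for all $x^*\in Z(y)$ and all dyadic $t\in(s\theta^J,s]$. Different epochs have disjoint ranges of scales, so at most $M/\tau^2$ epochs are not calm.

Consider a calm epoch and condition on the past. By Step 2, we may fix $x^*\in Z(y)$ within $s/4$ of $x$. Write $s_j=s\theta^j$ and $A_j=A(x^*,s_j)$.

For large $n$, Lemma 7(3) shows that the cell $c\ni x^*$ of side $s/2$ is flat and that $\|A_c-A_0\|=o(1)$. Since $y\in F(c)$ is good, this cell is regular. Hence $\|A_0^{-1}\|=O(1)$. Lemma 7(2) gives $\|A_j-A_0\|=O(\tau\ln n)$ for $j<J$.

Each point used to form $\hat A$ is uniform on a cube of radius $s/4$ inside $B(x^*,s)$. The remainder at such a point has expected norm $O(\tau s)$. By Markov's inequality,
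$$\|\hat A-A_0\|\le\tau\ln^2n$$
except with probability $O(\ln^{-2}n)$. When this bound holds, $\|\hat A^{-1}\|=O(1)$.

Now suppose that $\|z_j-x^*\|\le s_j/4$, as is true for $j=0$. By the same argument, the remainder
$$\Gamma_j=F(w_j)-y-A_j(w_j-x^*)$$
has norm at most $s_j\tau\ln^2n$, except with conditional probability $O(\ln^{-2}n)$. The Newton step satisfies
$$z_{j+1}-x^*=\hat A^{-1}\big[(\hat A-A_j)(w_j-x^*)-\Gamma_j\big].$$
Outside the exceptional events, this has norm $O(s_j\tau\ln^2n)=O(s_{j+1}/\ln n)$. For large $n$, that is at most $s_{j+1}/(4K)$.

By induction, $\|z_J-x^*\|\le s_J/(4K)=r\theta^J$, and $z_J$ is accepted. So a calm epoch is slow with probability $O(\ln^{-2}n)$.

**4. The count.** The number of epochs is at most
$$\Big\lceil\frac n{J\ln(1/\theta)}\Big\rceil=\frac{(2+o(1))\,n}{J\ln n}.$$
Apart from grid searches, each epoch uses at most $J+m+2$ evaluations. For $J\ge4(m+2)/\eta$, these total at most $(2+\eta/2+o(1))\,n/\ln n$.

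The expected number of slow epochs is at most $M/\tau^2+O(n/\ln^3n)=O(n/\ln^3n)$. Each costs $O(\ln n)$ evaluations. By Markov's inequality, the budget is exceeded with probability $O(1/\ln n)$, uniformly over good targets. Since $F(B(0,1))$ has volume at most $2^m$, the theorem follows. ∎

### 7.4 Proof of Theorem 5

We check correctness, show that most targets lead to a successful trial, bound the failed calls, and add up the cost. Fix $R$ and put $\delta=1/(3R)$.

**1. Correctness.** Lemma 1 gives (2) at the start. After a successful trial, $y$ lies in $a_c(c)$, and $-y$ is within $3\sigma^2s$ of $a_{c'}(c')$. Lemma 8(3), applied to every point of the new $Y$ and of $-Y$, restores (2) and shows that $E\subseteq3c$.

Each stage multiplies $S$ by $3s/2\le2^{-N}$. In the original units, the final radius is thus at most $S_0\exp(-n)=\varepsilon$. The last pair has $\|F(x)+F(x')\|\le3\sigma^2s$ in the units of its stage, which is less than the final radius. So the output has disparity at most $\varepsilon$.

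Each new center $y$ lies in the previous cube $Y$, and the radii of all these cubes after the first sum to $o(1)$. For small $\varepsilon$, both networks therefore have disparity at most $3\rho\le\xi$. By Lemma 1, both have error at most $\mathrm{OPT}+\alpha+\xi$.

**2. Most targets lead to success.** Condition on the state at the start of stage $j$. In the units of this stage, $Y$ has radius $\rho/S_0$ if $j=0$, and $\frac23\sigma_{j-1}^{3/2}$ otherwise. So $\mathrm{vol}(Y)$ is a constant that is fixed before $\sigma_j$ is chosen.

Let $w(s,x)=|\det A_c|$ if $c$ is regular and $a_c(x)\in Y$, and let $w(s,x)=0$ otherwise. Let $\chi(s,x)$ be the probability that the trial succeeds once it calls Invert. Let $\mu$ be the product of the uniform law of $s$ and Lebesgue measure on $E$. We claim that
$$p:=\int w\chi\,d\mu\ge(1-\delta)\,\mathrm{vol}(Y). \tag{7}$$

For a given $s$, let $Y_s$ be the set of $y\in Y$ with the following two properties, in which all cells have side $s$.

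- For the first network, $y\in a_c(c\cap E)$ for some regular cell $c$.
- For the second network, $-y\notin H(c')$ for every cell $c'$ that is not regular.

By (2), every $y\in Y$ lies in $F(c\cap E)$ for some cell $c$. If the first property fails, then $c$ is not regular, or $c$ is not contained in $E$, or $y\in H(c)\setminus a_c(c)$.

Since $E$ is convex, the cells that meet its boundary have total volume at most $Cs$. The other cases, and failures of the second property, are covered by Lemma 8(1)–(2) and (6). Averaging over the $W$ values of $s$ gives
$$\mathbb E_s\,\mathrm{vol}(Y\setminus Y_s)\le C\sigma+C\cdot C_\sigma/W+C2^{-N}. \tag{8}$$

If $y\in Y_s$ and Invert returns a point $x'$, then $-y\in H(c')$. So $c'$ is regular and the trial succeeds. Substituting $y=a_c(x)$ in each regular cell yields
$$p\ge\mathbb E_s\int_{Y_s}\Pr[\text{Invert succeeds on }-y]\,dy .$$

Choose $\sigma_j$ so small that $C\sigma_j\le\delta\,\mathrm{vol}(Y)/3$ and $(1+2\sigma_j^{1/2})^m\le1+\delta$. Apply Theorem 3 with failure parameter $\delta\,\mathrm{vol}(Y)/3$. For large $n$, the last two terms of (8) total at most $\delta\,\mathrm{vol}(Y)/3$. This proves (7).

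**3. Failed calls.** Let $V_j=\mathrm{vol}(E)/\mathrm{vol}(Y)$ at the start of stage $j$. Let $f_j$ be the number of trials in that stage that call Invert and do not succeed.

Given the state, trials are independent and identically distributed. The successful one therefore has law $w\chi\,d\mu/p$, and
$$\mathbb E\frac1{|\det A_c|}=\frac1p\int_{w>0}\chi\,d\mu,\qquad \mathbb Ef_j=\frac1p\int w(1-\chi)\,d\mu\le\frac{m^m}p\int_{w>0}(1-\chi)\,d\mu .$$
The two integrals over $\{w>0\}$ sum to at most $\mathrm{vol}(E)$. The update rule gives $V_{j+1}=(1+2\sigma_j^{1/2})^m/|\det A_c|$. Using (7), we obtain
$$\mathbb E\big[V_{j+1}+m^{-m}f_j\mid\text{state}\big]\le\frac{1+\delta}{1-\delta}\,V_j\le\Big(1+\frac1R\Big)V_j .$$
Iterating over the $R$ stages gives
$$\mathbb E\sum_jf_j\le3m^mV_0 .$$
Here $V_0=(S_0/\rho)^m$ does not depend on $R$.

**4. Total cost.** A trial succeeds with probability $p/(m^m\,\mathrm{vol}\,E)$. By (7) and $E\subseteq B(0,1)$, this is bounded below independently of $n$. So classifying cells costs $O(1)$ expected runs in total.

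Each call to Invert asks for accuracy $\exp(-(1+o(1))n/R)$. By Theorem 3 with slack $\eta/2$, it uses at most $(2+\eta/2+o(1))\,n/(R\ln n)$ runs. The expected number of calls is at most $R+3m^mV_0$. The expected total is therefore at most
$$\Big(2+\frac\eta2+o(1)\Big)\Big(1+\frac{3m^mV_0}R\Big)\frac n{\ln n}.$$
Choose $R$ large, and note that $n/\ln n=(1+o(1))\ell(\varepsilon)$. ∎

### 7.5 Proofs of Theorem 6 and Corollary 4

We construct a random Lipschitz curve, show that its new values are unpredictable, and bound the progress that one evaluation can make.

**The curve.** Fix a large depth $D$ and put $\kappa=D^{-1/2}$. Start from the function $t\mapsto t\mathbf e_1$, and process the levels $j=0,\dots,D-1$ in order. On each half-open dyadic interval $I$ of length $2^{-j}$, the current function has a constant slope $v_I$. On $I$, add the function
$$t\mapsto\kappa\,\mathrm{dist}(t,\partial I)\,P_{v_I}\zeta_I .$$
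Here $P_v$ is the orthogonal projection onto $v^\perp$, and the $\zeta_I$ are independent and uniform in the Euclidean unit ball.

The new slopes are $v_I\pm\kappa P_{v_I}\zeta_I$. By Pythagoras, every slope $v$ satisfies $1\le|v|^2\le1+D\kappa^2=2$.

Repeat the construction independently with all intervals shifted by $1/3$, and let $g$ be the sum of the two functions. We call $g$ the *orthogonal curve*. The *free curve* is defined in the same way, but with $\kappa=1/D$ and without the projections. On $[0,1]$, both curves are $4$-Lipschitz and bounded by $4$.

**Lemma 9.** *Let $\mathcal T\subset[0,1]$ be finite, and let $t\in[0,1]$ be at distance $\Delta>2^{1-D}$ from $\mathcal T$. Condition on all $\zeta_I$ for which $I$ meets $\mathcal T$. Let $\mathcal A$ be an affine subspace of dimension at most $m-2$ for the orthogonal curve, or at most $m-1$ for the free curve. If $\kappa\le1/24$, then for all $r>0$,*
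$$\Pr[\mathrm{dist}(g(t),\mathcal A)\le r]\le\frac{Cr}{\kappa\Delta}.$$

*Proof.* Let $s$ be the largest power of two strictly below $\Delta$. At this scale, the endpoints of the two grids are at least $s/3$ apart. So one of the grids has an interval $I\ni t$ of length $s$ with $\mathrm{dist}(t,\partial I)\ge s/6$. This interval misses $\mathcal T$. Condition on every random vector except $\zeta_I$. This fixes $v_I$.

For the orthogonal curve, the dimension bound lets us choose a unit vector $\mathbf n$ orthogonal to both $v_I$ and the directions of $\mathcal A$. Write $\zeta_I=\zeta'+z\mathbf n$ with $\zeta'\perp\mathbf n$, and differentiate $\langle\mathbf n,g(t)\rangle$ in $z$. The term of $I$ contributes at least $\kappa s/6$.

The only other terms that depend on $z$ come from descendants of $I$. Let $v_l$ be the slope on the descendant that contains $t$ and lies $l$ levels below $I$. The map $v\mapsto P_v\zeta$ has derivative of norm at most $2$ when $|v|\ge1\geq|\zeta|$. Hence $|\partial_zv_l|\le\kappa(1+2\kappa)^{l-1}$. In absolute value, the descendants contribute at most
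$$\sum_{l\ge1}2\kappa^2(1+2\kappa)^{l-1}\,s\,2^{-l-1}\le2\kappa^2s\le\kappa s/12 .$$

The derivative is thus at least $\kappa s/12$. For each $\zeta'$, the event confines $z$ to an interval of length $Cr/(\kappa s)$. Integrating over $\zeta'$ and using $s\ge\Delta/2$ proves the claim.

For the free curve, take any unit normal $\mathbf n$ to $\mathcal A$. The descendants' terms do not depend on $z$, and the same argument applies. ∎

**Lemma 10.** *Fix $a,c_0,L_1>0$. Let $g_1,\dots,g_m$ be independent curves of depth $D=\lceil\log_2(8mL_1/\varepsilon)\rceil$. Use orthogonal curves if $k\le m-1$, and free curves if $k=m$. Let $F_0$ be a fixed map on $[0,1]^m$, and suppose that*
$$F(x)=F_0(x)+a\sum_ig_i(x_i)$$
*is always $L_1$-Lipschitz and satisfies $\|F(0)\|\ge c_0$. For small $\varepsilon$, the probability that $T$ adaptive evaluations include $k$ values whose convex hull meets $B(0,\varepsilon)$ is at most*
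$$C'\varepsilon^{1/2}\,(C'\kappa^{-1/2})^T .$$
*Here $C'$ depends only on $m,a,c_0,L_1$.*

*Proof.* Fix the algorithm's random choices. After $t$ evaluations, let $\mathcal T_i$ consist of $0$ and the $i$-th coordinates of all queries so far. Put $X_t=\prod_i\mathcal T_i$.

For each $i$, reveal every vector $\zeta_I$ of $g_i$ whose interval meets $\mathcal T_i$. This information determines $F$ on $X_t$, and it determines the next query. The choice of what to reveal depends only on earlier revelations, so the unrevealed vectors remain independent and uniform.

For a tuple $\mathbf p=(p_1,\dots,p_k)$ of points, define
$$\varphi(\mathbf p)=\varepsilon+\mathrm{dist}\big(0,\mathrm{conv}\{F(p_1),\dots,F(p_k)\}\big),\qquad \Phi_t=\sum_{\mathbf p\in X_t^k}\varphi(\mathbf p)^{-1/2}.$$
Distances here are in the sup norm. We have $\Phi_0\le c_0^{-1/2}$.

Let $x$ be the next query, and put $\Delta_i=\mathrm{dist}(x_i,\mathcal T_i)$. For $\mathbf p\in X_{t+1}^k$, define $\mathbf p^-\in X_t^k$ by replacing each $i$-th coordinate equal to $x_i$ with a fixed nearest element of $\mathcal T_i$. At most $2^{mk}$ tuples share the same $\mathbf p^-$. We claim that, given the revealed information,
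$$\Pr[\varphi(\mathbf p)\le u\,\varphi(\mathbf p^-)]\le C'u/\kappa\qquad\text{for }0<u\le\tfrac12. \tag{9}$$

Suppose that the event in (9) occurs, and let $q$ be optimal convex weights for $\mathbf p$. Let $w_i$ be the total weight of the points whose $i$-th coordinate is $x_i$. Using the same weights for $\mathbf p^-$ gives
$$\tfrac12\varphi(\mathbf p^-)\le\varphi(\mathbf p^-)-\varphi(\mathbf p)\le L_1\sum_iw_i\Delta_i .$$
So some $i$ has $w_i\Delta_i\ge\varphi(\mathbf p^-)/(2mL_1)$. In particular, $\Delta_i\ge\varepsilon/(2mL_1)>2^{1-D}$.

For this $i$, put $\tilde F_l=F(p_l)-ag_i(x_i)$ if the $i$-th coordinate of $p_l$ is $x_i$, and $\tilde F_l=F(p_l)$ otherwise. These vectors are determined by the revealed information and the curves other than $g_i$. Dividing the optimal combination by $w_i$ gives
$$\Big\|ag_i(x_i)+\sum_l\frac{q_l}{w_i}\tilde F_l\Big\|\le\frac{\varphi(\mathbf p)}{w_i}\le2mL_1u\,\Delta_i .$$

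The coefficients $q_l/w_i$ sum to $1$ over a fixed nonempty set of indices $l$. So $g_i(x_i)$ lies within $C'u\Delta_i$ of an affine subspace of dimension at most $k-1$. This subspace does not depend on $q$ or on the unrevealed part of $g_i$. Conditioning on the other curves, applying Lemma 9 and taking a union bound over $i$ proves (9).

Integrating the tail bound (9) gives
$$\mathbb E\Big(\frac{\varphi(\mathbf p^-)}{\varphi(\mathbf p)}\Big)^{1/2}\le\kappa^{-1/2}+\int_{\kappa^{-1/2}}^\infty\frac{C'}{\kappa v^2}\,dv=(1+C')\,\kappa^{-1/2}.$$
After enlarging $C'$, we get $\mathbb E\Phi_{t+1}\le C'\kappa^{-1/2}\,\mathbb E\Phi_t$. If some convex hull meets $B(0,\varepsilon)$, then $\Phi_T\ge(2\varepsilon)^{-1/2}$. Markov's inequality completes the proof. ∎

**Proof of Theorem 6.** Use the instance of Section 7.1, and identify $\Lambda$ with $[0,1]^m$ through $x_i=\frac12+\gamma\lambda_i/8$. Put $\nu=\alpha\gamma/(16m)$ and
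$$d(\lambda)=-(\gamma-\nu)\,\mathrm{clip}(\lambda/b)+\frac\nu{4m}\sum_ig_i(x_i).$$

The second term has norm at most $\nu$, so $d$ takes values in $B(0,\gamma)$. Its Lipschitz constant in $\lambda$ is at most $\gamma/b+\nu\le m/\alpha$. The left side of (5) is at most $m\gamma b+8m\nu/\gamma\le\alpha$. Every realization therefore satisfies (a)–(c). At $x=0$ we have $\|d\|\ge\gamma-2\nu\ge\gamma/2$, so Lemma 10 applies.

Let $n=\ln(1/\varepsilon)$, so that $D=\Theta(n)$. For $k\le m-1$, the probability that a method finishes within $T\geq 1$ runs is at most
$$\exp\Big(-\frac n2+\frac T4\ln n+O(T)\Big).$$
For each fixed $\eta>0$ and $T=\lfloor(2-\eta)n/\ln n\rfloor$, this tends to $0$. The expected number of runs, averaged over the random learner, is thus at least $(1-o(1))T$. The same bound then holds for some fixed learner.

For $k=m$, the free curve replaces $\frac T4\ln n$ by $\frac T2\ln n$, which gives the constant $1$. ∎

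**Proof of Corollary 4.** For the upper bound, apply Theorem 3 to
$$F(x)=\frac{x-G(\mathrm{clip}\,x)}{1+L},$$
with target $y/(1+L)$ and $n=\ln((1+L)/\varepsilon)$. By Brouwer's theorem the target lies in $F(B(0,1))$. Its density is $(1+L)^m$, so we use the failure parameter $\delta(1+L)^{-m}$.

Invert needs only the differences between values of $F$ and the target, and evaluations of $G+y$ supply these. If Invert returns $x$, then $\mathrm{clip}\,x$ is an $\varepsilon$-fixed point, because $G(\mathrm{clip}\,x)+y\in B(0,1)$.

For the lower bound, take $G(x)=-a\sum_ig_i((x_i+1)/2)$, with orthogonal curves and $a=\min\{L,1/4\}/(4m)$. For each $y$, the map $x\mapsto x-y-G(x)$ has norm at least $1/4$ at the corner $-\mathbf 1$. Count the output point as one more evaluation, rescale the domain to $[0,1]^m$, and apply Lemma 10 with $k=1$. With $(2-\eta)\ell(\varepsilon)$ evaluations, the success probability tends to $0$, uniformly in $y$. ∎
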